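# Optimality Conditions and Lagrangian Multipliers in Linear Spaces under Subconvexlikeness on Small Sets of Constraint Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn-Tucker conditions and a Lagrangian multiplier theorem are proved for set-valued vector optimization with equality and inequality constraints in real linear spaces. The objective cone is assumed solid, and the constraints satisfy a qualification of intrinsic core type. Generalized subconvexlikeness is required only for mixtures whose constraint value starts and ends in $S\cup\{0\}$. Here $S$ may be a generating convex cone, a sphere of an inner product, or the union of two distinct hyperplanes. We determine exactly which convex sets through the origin, and which unions of two subspaces, can serve as $S$. For constraint spaces of finite dimension $n\ge2$, a version in which $S$ varies with the direction of mixing has the sharp density threshold $n/(n+1)$.

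**Key words:** Generalized subconvexlikeness, linear minorants, optimality conditions, Lagrangian multipliers, real linear spaces.

## 1. Introduction

Multiplier rules for vector optimization with set-valued maps have been obtained under a succession of generalized convexity assumptions. Li [1] used subconvexlike maps, and Yang, Yang and Chen [2] used generalized subconvexlike maps. Huang and Li [3] proved Kuhn-Tucker conditions and a Lagrangian multiplier theorem for the latter class without topology. Later work allows a topological or algebraic closure of the image cone [4, 5], uses relative algebraic interiors [6, 7], or replaces linear spaces by groups [8]. These assumptions all concern every pair of image points.

There are also exact criteria for the existence of multipliers, such as those of Flores-Bazán and Mastroeni [9] and Ruiz Galán [10]. They involve arbitrary finite convex combinations and do not say which two-point mixtures are needed. García-Castaño and Melguizo-Padial [11] treat nonconvex problems by using processes in place of linear multipliers.

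We show that linear multipliers survive when most of the convexity is dropped. Let $A(u)$ be the section of the image cone over the constraint value $u$, defined in Section 3. Convexity of that cone means that
$$A(s)+A(s'-s)\subset A(s') \tag{1}$$
for all $s,s'$. With a solid objective cone and a constraint qualification, we need (1) only for $s,s'\in S\cup\{0\}$, where $S$ may be very small. Two cases illustrate this.

* For inequality constraints with a generating cone, solid or not, only mixtures that start at a feasible point and remain feasible are needed.
* For any system of at least two independent equations, only mixtures that start and end where the first or the second equation holds are needed.

Theorems 3.1 and 4.1 of [3] follow from our results, which also cover problems whose image cone has a nonconvex closure. We prove several sharpness statements, but we do not describe all sets $S$ that can be used.

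The closest results known to us concern homogeneous functions. Kirchheim and Kristensen [12] obtain linear minorants from convexity along all lines in a spanning set of directions. They restrict the directions, whereas we restrict the end points. Ghossoub, Principi and Stanca [13] assume subadditivity on certain pairs and obtain functionals that are additive on those pairs. We borrow three tools: summation around closed polygons, familiar from cyclic monotonicity [14]; the translation maps in Kakutani's proof of the Hahn-Banach theorem [15]; and the tropical Cramer rule [16].

Section 2 proves a linear minorant lemma. Section 3 gives the optimality conditions and their sharpness, and Section 4 gives the Lagrangian multipliers.

## 2. Notations and Preliminaries

All linear spaces are real. We write $B^i$ for the algebraic interior of a set $B$, and $\operatorname{cone}(B)=\{\rho b\mid\rho\ge0,\ b\in B\}$. The algebraic dual of $Y$ is $Y^*$, and $Y_+^*$ consists of the functionals that are nonnegative on a cone $Y_+$. An inequality involving a set of numbers is meant to hold for each of its members.

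Let $E$ be a linear space. A *copy* of $B\subset E$ is a set $s+tB$ with $s\in E$ and $t>0$.

**Definition 2.1** A set $S\subset E$ is *thick* if it contains a copy of every finite affinely independent subset of $E$. It is *crossed* if there are distinct hyperplanes $E_1,E_2$ through the origin such that $S$ contains a copy of every finite subset of $E_1\cup E_2$.

For example, $E_1\cup E_2$ is crossed, and so is any translate of its intersection with an absorbing convex set.

**Lemma 2.1** The following sets $S\subset E$ are thick:

(i) a convex set with $\operatorname{cone}(S-S)=E$;

(ii) a sphere of positive radius for an inner product on $E\ne\{0\}$;

(iii) a measurable set of positive Lebesgue measure, when $\dim E<\infty$.

In case (iii), for every finite $B$ and every sufficiently small $t>0$, there is $s$ with $s+tB\subset S$.

**Proof.** (i) Given $b_1,\dots,b_k$, write $b_j=t_j(a_j-c_j)$ with $a_j,c_j\in S$ and $t_j\ge0$. Put $s=\frac1k\sum c_j$. Then $s+tb_j\in S$ whenever $0\le tt_j\le1/k$.

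(ii) A finite affinely independent set lies on a sphere, and any two spheres are copies of each other.

(iii) Take a compact $S'\subset S$ of positive measure. For each $b$, the measure of $S'\setminus(S'-tb)$ tends to zero with $t$. Hence $\bigcap_{b\in B}(S'-tb)\neq\emptyset$ for small $t$. □

**Definition 2.2** A binary relation $\to$ on $E$ is *ample* if one of the following holds.

(a) There is a thick or crossed set $S$ such that
$$s\to s'\qquad\text{for all } s\in S,\ s'\in S\cup\{0\}. \tag{2}$$

(b) The space $E$ has finite dimension $n\ge1$ and carries an absolutely continuous probability measure $\mu$ with the following property. For each $u\in E$ there are $\delta_u>0$ and a Borel set $S_u$ with $\mu(S_u)>n/(n+1)$ such that
$$s\to0\quad\text{and}\quad s\to s+tu\qquad\text{for all } s\in S_u,\ 0<t<\delta_u .$$

**Lemma 2.2** Let $v:E\to[-\infty,\infty)$ satisfy $v(0)=0$ and $v(tu)=tv(u)$ for $t>0$. Assume that, for an ample relation $\to$,
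$$v(s')\le v(s)+v(s'-s)\qquad\text{whenever } s\to s'. \tag{3}$$
Then there is a linear functional $\lambda$ on $E$ with $\lambda\le v$.

**Proof.** We first show that $v$ is finite. If $s\to0$, then $0\le v(s)+v(-s)$, so $v(s)$ is finite. Given $u\ne0$, we can find $s$ and $t>0$ with $s\to s+tu$ and $s+tu\to0$, as follows.

* For a thick set, use a copy of $\{0,u\}$.
* For a crossed set, write $u=u_1-u_2$ with $u_j\in E_j$, and use a copy of $\{u_1,u_2\}$.
* Under (b), apply Lemma 2.1(iii) to $S_u$ and $\{0,u\}$.

Now (3) gives $v(u)>-\infty$. The rest of the proof has two cases.

*First case: (a) holds with a thick set, or (b) holds.* We claim that
$$u_1+\dots+u_k=0\quad\Longrightarrow\quad v(u_1)+\dots+v(u_k)\ge0. \tag{4}$$
Suppose not, and take a counterexample with $k$ minimal. No $u_j$ is zero, so $k\ge2$.

The space $\{c\in\mathbb R^k\mid\sum c_ju_j=0\}$ is spanned by $(1,\dots,1)$. Otherwise it would contain some $c\neq0$ with $\sum c_jv(u_j)=0$. After multiplying by a nonzero scalar, we could assume $\max c_j=1$. The nonzero vectors among $(1-c_j)u_j$ would then form a shorter counterexample.

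Thus $u_1,\dots,u_{k-1}$ are linearly independent. Put $b_0=0$ and $b_j=u_1+\dots+u_j$. The points $b_0,\dots,b_{k-1}$ are affinely independent, and $b_k=b_0$. There are $s$ and $t>0$ such that
$$s+tb_{j-1}\to s+tb_j,\qquad j=1,\dots,k. \tag{5}$$
Under (a), this follows from thickness. Under (b), we have $k\le n+1$, and so
$$\mu\Big(\bigcap_{j=1}^kS_{u_j}\Big)>1-\frac{k}{n+1}\ge0 .$$
The intersection therefore has positive Lebesgue measure. By Lemma 2.1(iii), it contains all the points $s+tb_j$ for some $s$ and some $0<t<\min_j\delta_{u_j}$. This gives (5).

Adding (3) over the pairs in (5), we obtain $0\le t\sum v(u_j)$. This contradiction proves (4).

Now put
$$p(u)=\inf\Big\{\sum_{j=1}^k v(u_j)\ \Big|\ k\ge1,\ \sum_{j=1}^k u_j=u\Big\}.$$
By (4), $-v(-u)\le p(u)\le v(u)$. Hence $p$ is a real-valued sublinear function, and the Hahn-Banach theorem gives a linear $\lambda\le p\le v$.

*Second case: (a) holds with a crossed set.* Put $\Sigma=E_1\cup E_2$ and $N=E_1\cap E_2$. Let $\Gamma$ be the set of functions $h:\Sigma\to\mathbb R$ such that
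$$h(0)=0,\qquad h(b')-h(b)\le v(b'-b)\quad(b,b'\in\Sigma). \tag{6}$$
It is a closed convex subset of the compact product $\prod_{b\in\Sigma}[-v(-b),v(b)]$.

Let $B\subset\Sigma$ be finite with $0\in B$, and choose a copy $s+tB\subset S$. By (3), the function $b\mapsto (v(s+tb)-v(s))/t$ satisfies (6) on $B$. So the intervals in the product are nonempty, and any finitely many of the conditions (6) can be met in it. By compactness, $\Gamma\ne\emptyset$.

We use the Markov-Kakutani theorem [15]: commuting continuous affine self-maps of a nonempty compact convex set in a Hausdorff locally convex space have a common fixed point. The maps
$$h\mapsto h(\cdot+m)-h(m),\qquad m\in N,$$
commute and preserve $\Gamma$. Their common fixed points form the nonempty compact convex set
$$\Gamma_0=\{h\in\Gamma\mid h(b+m)=h(b)+h(m)\text{ for } b\in\Sigma,\ m\in N\}.$$
The commuting maps $h\mapsto h(t\,\cdot)/t$, $t>0$, preserve $\Gamma_0$. A second application of the theorem gives a positively homogeneous $h\in\Gamma_0$. In particular, $h$ is linear on $N$.

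Choose $e_j\in E_j\setminus N$. Every $u\in E$ is uniquely of the form $\alpha e_1+\beta e_2+m$ with $m\in N$. Apply (6) to the pairs $(b,b')=(-\beta e_2,\ \alpha e_1+m)$ and $(-\alpha e_1,\ \beta e_2+m)$, and add:
$$\begin{aligned}2v(u)&\ge 2h(m)+h(\alpha e_1)-h(-\alpha e_1)+h(\beta e_2)-h(-\beta e_2)\\&=2h(m)+\alpha\big(h(e_1)-h(-e_1)\big)+\beta\big(h(e_2)-h(-e_2)\big).\end{aligned}$$
The last expression is linear in $u$. Half of it is the required $\lambda$. □

## 3. Optimality Conditions

Let $D$ be a nonempty set and let $Y,Z,W$ be linear spaces. Let $Y_+\subset Y$ and $Z_+\subset Z$ be convex cones containing $0$, with $Y_+\ne Y$ and $Y_+^i\ne\emptyset$. Then $Y_+^i$ is algebraically open, $0\notin Y_+^i$, and $Y_++Y_+^i\subset Y_+^i$. The cone $Z_+$ need not be solid.

Let $F:D\to2^Y$, $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values. We study the problem
$$\min F(x)\quad\text{subject to}\quad G(x)\cap(-Z_+)\ne\emptyset,\quad 0\in H(x),\quad x\in D, \tag{P}$$
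whose feasible set is denoted by $K$. Fix $x_0\in K$ and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is a *weak minimizer* if $(y_0-F(K))\cap Y_+^i=\emptyset$.

Let $C$ be either $Z_+$ or, if it is nonempty, $Z_+^i$. The theorems hold for both choices. Put
$$I(x)=(F(x)-y_0)\times G(x)\times H(x),\qquad \mathcal A=\operatorname{cone}(I(D))+Y_+^i\times C\times\{0\}.$$
We call $\mathcal A$ the *image cone*. Its sections and its set of constraint values are
$$A(u)=\{y\mid(y,u)\in\mathcal A\},\qquad E=\{u\in Z\times W\mid A(u)\ne\emptyset\}.$$
Clearly $A(tu)=tA(u)$ for $t>0$, and $A(u)+Y_+\subset A(u)$. We also have
$$A(0)\subset\operatorname{cone}(F(K)-y_0)+Y_+^i. \tag{7}$$
Indeed, if $\rho>0$, $(z,w)\in G(x)\times H(x)$, $c\in C$ and $\rho(z,w)+(c,0)=0$, then $x\in K$. By (7), a weak minimizer satisfies $0\notin A(0)$.

**Definition 3.1** For $s,s'\in E$, write $s\to s'$ if $A(s)+A(s'-s)\subset A(s')$.

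If $\mathcal A$ is convex, then $s\to s'$ for all pairs. The single condition $0\to0$ says that $A(0)$ is convex.

Our constraint qualification is that $E$ be a linear subspace. When $E$ is convex, this says that $0$ lies in its intrinsic core. When $W=\{0\}$, it follows from the Slater condition $G(D)\cap(-Z_+^i)\ne\emptyset$, which gives $E=Z$.

**Theorem 3.1** Assume that

(i) $(x_0,y_0)$ is a weak minimizer of (P), or merely $0\notin A(0)$;

(ii) $E$ is a linear subspace of $Z\times W$;

(iii) the relation $\to$ is ample on $E$, and $0\to0$.

Then there is $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*$ with $y^*\ne0$ such that
$$\inf_{x\in D}\big(\langle F(x),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\big)=\langle y_0,y^*\rangle, \tag{8}$$
$$\inf\big(\langle G(x_0),z^*\rangle+\langle H(x_0),w^*\rangle\big)=\inf\langle G(x_0),z^*\rangle=0. \tag{9}$$
Moreover, every nonzero $y^*\in Y_+^*$ with $\langle F(K),y^*\rangle\ge\langle y_0,y^*\rangle$ occurs in such a triple. This last assertion does not need $0\to0$.

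**Proof.** The set $A(0)$ is convex, contains a translate of $Y_+$, and omits $0$. By algebraic separation, some $y^*\ne0$ is nonnegative on it. Since $A(0)+Y_+\subset A(0)$, we have $y^*\in Y_+^*$. If instead $y^*$ is prescribed as in the last assertion, it is nonnegative on $A(0)$ by (7).

Define $v(u)=\inf\langle A(u),y^*\rangle$ for $u\in E$. Then $v<\infty$, $v$ is positively homogeneous, and $v(0)=0$. Definition 3.1 gives (3). By Lemma 2.2, $v$ has a linear minorant $\lambda$. Extend $-\lambda$ to a linear functional $(z^*,w^*)$ on $Z\times W$. Then
$$\langle y,y^*\rangle+\langle z,z^*\rangle+\langle w,w^*\rangle\ge0\qquad\text{for all }(y,z,w)\in\mathcal A. \tag{10}$$

Fix $e\in Y_+^i$ and $c\in C$. For $z\in Z_+$ and $\varepsilon>0$, the point $(\varepsilon e,z+\varepsilon c,0)$ lies in $\mathcal A$. Letting $\varepsilon\downarrow0$ in (10) gives $z^*\in Z_+^*$. Similarly, $I(D)+\varepsilon(e,c,0)\subset\mathcal A$ gives
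$$\langle F(x)-y_0,y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge0\qquad(x\in D). \tag{11}$$

Choose $z_0\in G(x_0)\cap(-Z_+)$. Applying (11) to $y_0\in F(x_0)$, $z_0\in G(x_0)$ and $0\in H(x_0)$ gives $\langle z_0,z^*\rangle\ge0$, and hence $\langle z_0,z^*\rangle=0$. The lower bounds in (8) and (9) follow from (11), and they are attained at $(y_0,z_0,0)$. □

**Remark 3.1** The assumptions in [3] include the Slater condition, convexity of $\operatorname{cone}(I(D))+Y_+^i\times Z_+^i\times W_+^i$ for a solid cone $W_+$, and $G(D\setminus K)\cap(-Z_+^i)=\emptyset$.

Under these assumptions, delete $H$ and take $C=Z_+^i$. The resulting image cone is a projection of a convex set, so $s\to s'$ for all pairs. The Slater condition gives $E=Z$. Weak minimality and the condition on $D\setminus K$ give $0\notin A(0)$. Thus Theorem 3.1 yields Theorem 3.1 of [3], with $w^*=0$. In the same way, Theorem 4.1 below yields Theorem 4.1 of [3], with $M=0$.

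The next result states two cases directly in terms of the data. Let $\pi$ be the projection of $Y\times Z\times W$ onto $Z\times W$, take $C=Z_+$, and fix $e\in Y_+^i$.

**Corollary 3.1** Let $(x_0,y_0)$ be a weak minimizer and let $E=Z\times W$. Let $S$ be one of the following sets:

(α) $-(Z_+\times W_+)$, where $Z_+-Z_+=Z$ and $W_+\ni0$ is any convex cone with $W_+-W_+=W$;

(β) $Z\times(W_1\cup W_2)$, where $W_1,W_2$ are distinct hyperplanes through the origin of $W$.

Assume that, whenever $b_1,b_2\in I(D)$, $0<\theta<1$, $b=\theta b_1+(1-\theta)b_2$ and $\pi(b_1),\pi(b)\in S$, we have
$$b+(\varepsilon e,0,0)\in\operatorname{cone}(I(D))+Y_+\times Z_+\times\{0\}\qquad\text{for all }\varepsilon>0. \tag{12}$$
Then the conclusions of Theorem 3.1 hold.

**Proof.** The set $S$ is thick in case (α) and crossed in case (β). It contains $0$, and it is stable under positive multiples and under subtraction of $Z_+\times\{0\}$. It suffices to show that $a_1+a_2\in\mathcal A$ whenever $a_1,a_2\in\mathcal A$ and $\pi(a_1),\pi(a_1+a_2)\in S$.

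Write $a_j=\rho_jb_j+(q_j,c_j,0)$ with $\rho_j\ge0$, $b_j\in I(D)$, $q_j\in Y_+^i$ and $c_j\in Z_+$. The claim is clear if $\rho_1\rho_2=0$. Otherwise put $\rho=\rho_1+\rho_2$ and $\theta=\rho_1/\rho$. The stability properties of $S$ give $\pi(b_1),\pi(b)\in S$. Choose $\varepsilon>0$ with $q_1+q_2-\rho\varepsilon e\in Y_+^i$. By (12),
$$a_1+a_2=\rho\big(b+(\varepsilon e,0,0)\big)+(q_1+q_2-\rho\varepsilon e,\ c_1+c_2,\ 0)\in\mathcal A.\qquad\square$$

For $W=\{0\}$, case (α) tests only mixtures that start at a feasible point and remain feasible.

Our examples use the following observation. Let $v=\min_jp_j$ for finitely many sublinear functions $p_j$. Then
$$\text{all }p_j\text{ agree at }s\quad\Longrightarrow\quad v(s')\le v(s)+v(s'-s)\ \text{ for all }s'. \tag{13}$$
To see this, choose $j$ with $p_j(s'-s)=v(s'-s)$ and use the subadditivity of $p_j$.

**Example 3.1** Let $D=Z=\mathbb R^2$, $C=Z_+=\mathbb R^2_+$, $Y=\mathbb R$, $Y_+=\mathbb R_+$ and $W=\{0\}$. Put $G(x)=\{x\}$ and $F(x)=\{v(x)\}$, where
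$$v(x)=\min(x_1^+,x_2^+)-x_1-x_2 .$$
Since $v$ is nonincreasing and positively homogeneous, $(x_0,y_0)=(0,0)$ is a weak minimizer and $A(u)=(v(u),\infty)$. By (13), Theorem 3.1 applies with $S=-Z_+$. However, $v(1,0)=v(0,1)=v(1,1)=-1$, so the closure of $\mathcal A$ is not convex. The problem is neither generalized subconvexlike nor nearly subconvexlike.

We turn to sharpness. Call a subset $S$ of a linear space $E$ *sufficient* if Theorem 3.1 remains true, for all problems with constraint values $E$, when ampleness is replaced by (2).

**Theorem 3.2** Let $E$ be a linear space.

(i) A convex set containing $0$ is sufficient if and only if it spans $E$.

(ii) A union of two proper linear subspaces is sufficient if and only if they are distinct hyperplanes.

(iii) If $2\le\dim E=n<\infty$, there is a set that contains a translate of every $n$-point subset of $E$ and is not sufficient. Thus the $(n+1)$-point sets cannot be omitted from the definition of thickness.

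(iv) If $2\le\dim E=n<\infty$, Theorem 3.1 fails when the inequality in Definition 2.2(b) is relaxed to $\mu(S_u)\ge n/(n+1)$.

**Proof.** The "if" parts of (i) and (ii) follow from Lemma 2.1 and Theorem 3.1.

For the other assertions, let $v:E\to\mathbb R$ be positively homogeneous. Take $D=W=E$, $Z=\{0\}$, $Y=\mathbb R$, $Y_+=\mathbb R_+$, $F(x)=\{v(x)\}$, $H(x)=\{x\}$ and $(x_0,y_0)=(0,0)$. Then $A(u)=(v(u),\infty)$, so $s\to s'$ is exactly the inequality in (3). Assumptions (i) and (ii) of Theorem 3.1 hold, and $0\to0$.

A triple satisfying (8) would give a linear minorant of $v$. No such minorant exists if $v$ is negative on each member of a finite family with sum zero. We choose $v$ accordingly.

(i) If $S$ does not span $E$, take a nonzero linear functional $\xi$ vanishing on $S$, and put $v=\min(\xi,-\xi)$. Then (13) gives (2), while $v(u)=v(-u)<0$ for some $u$.

(ii) Let $S=E_1\cup E_2$, where $E_1,E_2$ are not two distinct hyperplanes. If $E_1+E_2\ne E$, use the function from (i). Otherwise we may assume that $E_1$ has codimension at least two.

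Choose independent functionals $\xi_1,\xi_2$ vanishing on $E_1$, and a nonzero functional $\eta$ vanishing on $E_2$. The three are independent because $E_1+E_2=E$. Put $\xi_3=-\xi_1-\xi_2$, and let $v$ be the minimum of the six sublinear functions
$$p_{j,\sigma}=\max\Big(\xi_j+\sigma\eta,\ \max_l\xi_l-\sigma\eta\Big),\qquad j=1,2,3,\quad\sigma=\pm1 .$$
They all equal $|\eta|$ on $E_1$ and $\max_l\xi_l$ on $E_2$, so (13) gives (2).

Fix a three-dimensional subspace on which $\xi_1,\xi_2,\eta$ are coordinates. Let $u_{j,\sigma}$ be its point at which $\xi_j=-4$, the other two $\xi_l$ equal $2$, and $\eta=3\sigma$. These six points have sum zero, and $v(u_{j,\sigma})\le p_{j,\sigma}(u_{j,\sigma})=-1$.

(iii) Identify $E$ with $\{x\in\mathbb R^{n+1}\mid x_0+\dots+x_n=0\}$. Let
$$v(x)=\min_j\max_{l\ne j}x_l ,$$
the second largest coordinate of $x$. Let $u_j$ have $j$-th coordinate $n$ and all other coordinates $-1$. Then $\sum u_j=0$ and $v(u_j)=-1$.

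Let $S$ consist of the points whose largest coordinate occurs at least twice. By (13), condition (2) holds. It remains to translate any points $b_1,\dots,b_n$ into $S$, for which we use the tropical Cramer rule [16]. Write $b_{il}$ for the coordinates of $b_i$, and put
$$r_l=\max_\tau\sum_{i=1}^n b_{i,\tau(i)},$$
where $\tau$ runs over the bijections from $\{1,\dots,n\}$ onto $\{0,\dots,n\}\setminus\{l\}$.

Fix $i$. Let $l$ maximize $b_{il}+r_l$, let $\tau$ attain $r_l$, and put $l'=\tau(i)\ne l$. Changing the value of $\tau$ at $i$ to $l$ shows that $r_{l'}\ge r_l-b_{il'}+b_{il}$. Hence $l'$ is a second maximizer. Subtracting a constant from all coordinates of $r$ gives $s\in E$ with $s+b_i\in S$ for every $i$.

(iv) Use the function $v$ from (iii). Since $n\ge2$, the second largest coordinate is at least the second smallest. Thus $v(s)+v(-s)\ge0$, that is, $s\to0$, for every $s$.

For $j=0,\dots,n$, choose a closed ball $B_j\subset E$ on which all coordinates are distinct and $x_j$ is the second largest. Let $\mu$ be the average of the normalized Lebesgue measures on these balls. Given $x\in E$, at least $n$ indices $j$ satisfy $x_j\le v(x)$. Let $S_x$ be the union of the corresponding balls, so that $\mu(S_x)\ge n/(n+1)$. For such $j$ and all sufficiently small $t>0$, uniformly in $s\in B_j$,
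$$v(s+tx)=s_j+tx_j\le v(s)+tv(x).$$
Therefore $s\to s+tx$, and the relaxed condition holds. □

**Remark 3.2** The condition $Z_+-Z_+=Z$ in Corollary 3.1(α) cannot be dropped for any cone. If a nonzero $\xi\in Z^*$ vanishes on $Z_+$, take $D=Z$, $W=\{0\}$, $Y=\mathbb R$, $G(x)=\{x\}$, $F(x)=\{-|\xi(x)|\}$ and $(x_0,y_0)=(0,0)$. All the other assumptions hold, and no triple satisfies (8).

## 4. Lagrangian Multipliers

Let $L(W,Y)$ be the space of linear operators from $W$ to $Y$, and let $L_+(Z,Y)$ consist of the linear operators $T:Z\to Y$ with $T(Z_+)\subset Y_+$. A pair $(T,M)\in L_+(Z,Y)\times L(W,Y)$ defines the unconstrained problem
$$\min_{x\in D}\ F(x)+T(G(x))+M(H(x)). \tag{UP}$$
For these multipliers, mixing is needed along only one line of the objective space, and $A(0)$ need not be convex.

**Definition 4.1** For $e\in Y_+^i$ and $s,s'\in E$, write $s\to_es'$ if
$$\big(A(s)\cap\mathbb Re\big)+\big(A(s'-s)\cap\mathbb Re\big)\subset A(s').$$

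Clearly $s\to s'$ implies $s\to_es'$. The next theorem therefore applies under the assumptions of Theorem 3.1 or Corollary 3.1.

**Theorem 4.1** Assume that

(i) $(x_0,y_0)$ is a weak minimizer of (P), or merely $0\notin A(0)$;

(ii) $E$ is a linear subspace of $Z\times W$;

(iii) the relation $\to_e$ is ample on $E$ for some $e\in Y_+^i$.

Then there is $(T,M)\in L_+(Z,Y)\times L(W,Y)$, with ranges in $\mathbb Re$, such that $0\in T(G(x_0))\cap M(H(x_0))$ and $(x_0,y_0)$ is a weak minimizer of (UP).

**Proof.** For $u\in E$, put $v(u)=\inf\{t\mid te\in A(u)\}$. If $y\in A(u)$, then $te-y\in Y_+$ for large $t$, so $v(u)<\infty$. The function $v$ is positively homogeneous. Since $0\notin A(0)$ and $A(0)+Y_+\subset A(0)$, no $te$ with $t\le0$ belongs to $A(0)$. Hence $v(0)=0$. Definition 4.1 gives (3) for $\to_e$.

By Lemma 2.2, $v$ has a linear minorant $\lambda$, which we extend linearly to $Z\times W$. Define
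$$T(z)=-\lambda(z,0)e,\qquad M(w)=-\lambda(0,w)e .$$
Fix $c\in C$. For $z\in Z_+$ and $\varepsilon>0$, we have $\varepsilon e\in A(z+\varepsilon c,0)$, so $\lambda(z+\varepsilon c,0)\le\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $T\in L_+(Z,Y)$.

We claim that
$$y_0-\big(y+T(z)+M(w)\big)\notin Y_+^i \tag{14}$$
for all $x\in D$ and $(y,z,w)\in F(x)\times G(x)\times H(x)$. Suppose that the left side equals some $q\in Y_+^i$. Choose $\delta>0$ with $q-\delta e\in Y_+^i$. For every $\varepsilon>0$,
$$\big(\lambda(z,w)-\delta\big)e=y-y_0+(q-\delta e)\in A(z+\varepsilon c,w).$$
Therefore $\lambda(z+\varepsilon c,w)\le\lambda(z,w)-\delta$, which is impossible for small $\varepsilon$. This proves (14).

Finally, take $z_0\in G(x_0)\cap(-Z_+)$. Then $T(z_0)=-te$ with $t\ge0$, and (14) at $(y_0,z_0,0)$ forces $t=0$. Hence $0\in T(G(x_0))\cap M(H(x_0))$, and $y_0$ is a value of (UP) at $x_0$. By (14), $(x_0,y_0)$ is a weak minimizer of (UP). □

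The counterexamples in Theorem 3.2 have $Y=\mathbb R$, where the two relations coincide and the two kinds of multipliers are equivalent. All four sharpness statements therefore hold for Theorem 4.1 as well. For vector objectives, Theorem 4.1 can apply even when no triple satisfies (8).

**Example 4.1** Let $D=Y=\mathbb R^2$, $Y_+=\mathbb R_+^2$, $e=(1,1)$, $Z=\mathbb R$, $C=Z_+=\mathbb R_+$ and $W=\{0\}$. With $\varphi(t)=\min(t,2t)$, put
$$F(x)=\{(\varphi(x_1),\varphi(-x_1))-x_2e\},\qquad G(x)=\{x_2\}.$$
Since $\max(\varphi(t),\varphi(-t))=|t|$, the pair $(x_0,y_0)=(0,0)$ is a weak minimizer, and $te\in A(u)$ exactly when $t>-u$. Thus $s\to_es'$ for all $s,s'$, and Theorem 4.1 applies. On the other hand, $F(K)$ contains $(1,-2)$ and $(-2,1)$, whose sum is $-e$. No nonzero $y^*\in Y_+^*$ is nonnegative on $F(K)$, so (8) cannot hold.
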